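\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\punc}{\pi^\star_{\mathrm{unc}}}
\newcommand{\plin}{\pi^\star_{\mathrm{lin}}}

\begin{document}

\title{Coding Beats Partitioning: $O(n/N)$ Files per Worker for Every Large Sparse Set of Low-Degree Tasks over a Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master distributes $n$ files to $N$ workers, which must then evaluate a set of subfunctions that each depend on $d$ files. With uncoded files this is a hypergraph edge partitioning problem, and the interweaved-clique design of Maheri, Namboodiri and Elia solves it with $O(n/N^{1/d})$ files per worker. No uncoded placement improves this order, even for random task sets whose average degree is a large enough constant depending on $N$ and $d$.

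We show that coding changes the scaling law. Let the subfunctions be polynomials of degree at most $t$ over a finite field. For \emph{every} task set of average degree $\Delta\ge1$ with $n\ge N^{C\Delta^{1+\varepsilon}}$, we construct a linear placement with $O(n/N)$ coded files per worker. It uses $O(\Delta^{\varepsilon})$ times the ideal number of subfunction evaluations. All constants depend only on the field, $d$, $t$ and $\varepsilon$. When every file is used, the communication cost is order optimal among all placements, linear or not. On the random task sets above, for fixed $t\ge d$ and large $n$, the gain over uncoded placement has order $N^{1-1/d}$, the largest possible. The result covers arbitrary subfunctions on files of bounded length. We also show that linear placements need the restriction on the degree: on the same random task sets, with at least $2t$ symbols per file, they require $\Omega(\min\{tn/N,\,n/N^{1/d}\})$ files per worker.
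\end{abstract}

\begin{IEEEkeywords}
Coded Distributed Computing, Task Allocation, Hypergraph Partitioning, Replication Factor, Reed--Muller Codes.
\end{IEEEkeywords}

\section{Introduction}

Many distributed computations consist of small tasks with overlapping inputs. Since a worker needs the inputs of its tasks, the overlaps force data to be replicated. Minimizing this replication is the edge partitioning problem for the graph or hypergraph of tasks~\cite{BLV}. Maheri, Namboodiri and Elia~\cite{IC} studied the case in which all $d$-tuples of $n$ files are tasks. Their Interweaved-Cliques (IC) design sends at most $4e\,n/N^{1/d}$ files to each of $N$ workers, and a packing argument shows that $n/N^{1/d}$ are needed. For a general task set containing a fraction $\varphi$ of the $d$-tuples, they place the optimal cost between $\varphi^{1/d}n/N^{1/d}$ and $4e\,n/N^{1/d}$~\cite{ICext}.

These bounds are far apart for sparse task sets, where one would hope to approach the ideal cost $n/N$. Partitioning cannot do so in general. A random sparse hypergraph is an expander, and once its average degree is large enough in terms of $N$, it is as costly to partition as the complete hypergraph, up to a constant. Lower bounds of this kind for pairs appear in~\cite{UU}. Is this cost inherent in the computation, or does it come from sending files uncoded?

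Coding is known to help in related settings. Coded MapReduce~\cite{LMYA} and its version for graphs~\cite{PRPA} use extra replication to create multicast opportunities. Lagrange coded computing~\cite{LCC} and its locality-based extension~\cite{RRG} protect polynomial evaluations against stragglers. The closest work that we know of is that of Tauz and Dolecek~\cite{TD}, who exploit shared inputs in an arbitrary list of matrix products to improve straggler resilience. In a different model, Braverman and He~\cite{BH} use locally decodable codes to build particular networks with a coding advantage. To our knowledge, no earlier scheme gives constant replication for all large task sets of bounded degree, with a constant independent of that degree and of $N$.

We give such a scheme for subfunctions that are low-degree polynomials over a finite field. It needs no structure in the task set beyond sparsity. We also prove a converse showing that linear codes lose their advantage on expanders when the polynomial degree is high and the files are long.

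The scheme uses three known ideas. The first is that a polynomial can be evaluated on polynomial shares of its inputs~\cite{BGW,BF,LCC}. The second is that the lines through a point give many disjoint recovery sets in a Reed--Muller code, as in batch codes~\cite{IKOS}. The third is to code together data that have drawn the same random type, as in decentralized coded caching~\cite{MN}. Our contribution is a way to make the recovery lines of all inputs of a task pass through the same workers, simultaneously for all tasks of an arbitrary sparse hypergraph. Each task first draws a random sequence of workers. The tasks of a file then dictate how the codeword containing that file must be laid out on the workers. This layout is uniformly distributed whatever the position of the file in the codeword, so files that ask for the same layout can fill codewords with almost no waste.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $\mathbf{A}_{n,d}=\binom{[n]}{d}$. For $\X\subseteq\mathbf{A}_{n,d}$ and $U\subseteq[n]$, $\X[U]$ is the set of members of $\X$ contained in $U$. The nonzero elements of a field $\K$ form $\K^*$. Field automorphisms act on vectors coordinatewise.

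\section{System Model and Problem Statement}
\label{sec:model}

Let $\F$ be a finite field and let $d,t,N\ge2$. The library is $W=(W_1,\dots,W_n)$, with $W_i\in\F^B$. As in~\cite{ICext}, the desired function has the form
\[
\Psi\big(\{\zeta_\T(W_\T):\T\in\X\}\big),
\]
where $\X\subseteq\mathbf{A}_{n,d}$ is the \emph{task set} and $W_\T=(W_i)_{i\in\T}$. The \emph{average degree} of $\X$ is $\Delta=d|\X|/n$, and we assume $\Delta\ge1$. Each subfunction $\zeta_\T:(\F^B)^d\to\F^L$ has \emph{degree at most $t$}, meaning that each output coordinate is a polynomial of total degree at most $t$ in the $dB$ input symbols. Different tasks may have different subfunctions.

\emph{File Placement:} Worker $b$ receives $E_b(W)\in\F^{k_b}$. The maps $E_b$ may depend on $\X$ and $t$, but not on the subfunctions. The communication cost, in files, is
\[
\pi=\max_{b\in[N]}k_b/B .
\]
The placement is \emph{linear} if every $E_b$ is $\F$-linear. It is \emph{uncoded} if every $E_b$ outputs a fixed subset of the $nB$ library symbols. Thus uncoded placements may split files.

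\emph{Computing Phase:} A placement is \emph{valid} if, for every $\T\in\X$ and every $\zeta_\T$ of degree at most $t$, there are functions $f_1,\dots,f_N$ with values in $\F^L$ such that
\begin{equation}\label{eq:valid}
\zeta_\T(W_\T)=\sum_{b=1}^N f_b\big(E_b(W)\big)\quad\text{for all }W.
\end{equation}
The master therefore obtains each subfunction value by adding answers. We write
\[
\pi^\star\le\plin\le\punc
\]
for the least cost of a valid placement that is arbitrary, linear or uncoded, respectively.

The allocations of~\cite{IC,ICext} are valid uncoded placements in which each sum~\eqref{eq:valid} has a single term. Hence, by~\cite[Thm.~1]{IC},
\begin{equation}\label{eq:IC}
\punc\le\frac{4e\,n}{N^{1/d}}\quad\text{if }N\le\Big(\tfrac{9}{10}\sqrt{n/d}\Big)^{d}.
\end{equation}

In our scheme a worker computes $f_b$ by linear operations and by evaluating $\zeta_\T$ itself on coded inputs, over an extension of $\F$ of degree $O(\log 2\Delta)$. The computation cost $\delta$ is the largest number of such evaluations at one worker, divided by $\lceil|\X|/N\rceil$. For partitions this is the definition in~\cite{ICext}. Our lower bounds place no limit on computation.

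\subsection{The Combinatorial Perspective: Spread Task Sets}

The obstacle to partitioning is that no small set of files contains many tasks.

\begin{definition}
A task set $\X$ is \emph{$N$-spread} if every $U\subseteq[n]$ satisfies
\begin{equation}\label{eq:spread}
|\X[U]|\le\Big(2\big(|U|/n\big)^d+\frac1{16N}\Big)|\X| .
\end{equation}
\end{definition}

A standard union bound shows that this is typical.

\begin{lemma}\label{lem:random}
There is a constant $C_d$ with the following property. Fix $N$ and $\Delta_0\ge C_dN^{1-1/d}\ln N$. A uniformly random task set with $\lceil\Delta_0n/d\rceil$ tasks is $N$-spread with probability tending to $1$ as $n\to\infty$.
\end{lemma}

\begin{IEEEproof}
Put $u_0=\frac12(32N)^{-1/d}$ and $k_0=\lceil u_0n\rceil$, so that $k_0\le2u_0n$ for large $n$. Choose $C_d$ so that $|\X|\ge6n\,u_0^{1-d}\ln(e/u_0)$.

Let $|U|=k=un\ge k_0$. Then $|\X[U]|$ is hypergeometric with mean at most $u^d|\X|$. The Chernoff bound applies to sampling without replacement~\cite{Hoe}, so
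\[
\Pr\big(|\X[U]|\ge2u^d|\X|\big)\le e^{-u^d|\X|/3}\le(e/u)^{-2k}.
\]
There are at most $(e/u)^k$ such sets $U$. With probability at least $1-\sum_{k\ge k_0}e^{-k}$, every set of size at least $k_0$ therefore satisfies $|\X[U]|\le2(|U|/n)^d|\X|$. A smaller set lies in a set of size $k_0$, so it contains at most $2(2u_0)^d|\X|=|\X|/(16N)$ tasks.
\end{IEEEproof}

\section{Main Results}

Our construction, the \emph{matched-lines design}, has an integer parameter $m\ge2$. Increasing $m$ enlarges the constant in the communication cost, and lowers the exponents of $\Delta$ in the computation cost and the required library size.

\begin{theorem}[Constant Replication]\label{th:main}
For every $m\ge2$ and $\varepsilon>0$ there is a constant $C=C(|\F|,d,t,m,\varepsilon)$ such that the following holds for all $N$, $B$ and $L$. If $\X$ is any task set of average degree $\Delta\ge1$ and
\begin{equation}\label{eq:size}
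\log_N n\ \ge\ C\,\Delta^{\frac{m}{m-1}+\varepsilon},
\end{equation}
then there is a valid linear placement with
\[
\pi\le 3\,m!\,t^{m+1}\,\frac nN,
\qquad
\delta\le C\,\Delta^{\frac1{m-1}+\varepsilon}.
\]
If every file belongs to some task, then $\pi^\star\ge n/N$, so this cost is order optimal for fixed $m$ and $t$.
\end{theorem}

For $m=2$ the cost is at most $6t^3n/N$, whatever the values of $\Delta$ and $N$ satisfying~\eqref{eq:size}. For fixed $N$ and large $n$, a large fixed $m$ allows average degree up to $(\log n)^{1-\varepsilon}$, with $\pi=O(n/N)$ and $\delta=O(\Delta^\varepsilon)$.

\begin{theorem}[Converse]\label{th:converse}
Let $\X$ be $N$-spread.
\begin{enumerate}
\item[(a)] If $t\ge d$, then $\punc\ge\dfrac{2n}{3N^{1/d}}-d$.
\item[(b)] If $B\ge2t$, then
\[
\plin\ge\min\Big\{\frac{t\,n}{120N},\ \frac{n}{5N^{1/d}}\Big\}.
\]
\end{enumerate}
\end{theorem}

We describe the design in Section~\ref{sec:scheme}, prove Theorem~\ref{th:converse} in Section~\ref{sec:lb}, and complete the proof of Theorem~\ref{th:main} in Section~\ref{sec:proof}. The two theorems have the following consequences.

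\begin{corollary}[Random Sparse Task Sets]\label{cor:random}
Fix $\F$, $t\ge d$ and $N$, and let $\X$ be random as in Lemma~\ref{lem:random}. With probability tending to $1$ as $n\to\infty$, for every $B$,
\[
\frac{2n}{3N}\le\pi^\star\le\plin\le\frac{6t^3n}{N},
\qquad
\punc\ge\frac{n}{2N^{1/d}} .
\]
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:random} we may assume that $\X$ is $N$-spread. Applying~\eqref{eq:spread} to the set of files that belong to some task shows that there are at least $2n/3$ of them. The claims now follow from Lemma~\ref{lem:cutset} below, Theorem~\ref{th:main} with $m=2$, and Theorem~\ref{th:converse}(a).
\end{IEEEproof}

The coding gain $\punc/\pi^\star$ is thus at least $N^{1-1/d}/(12t^3)$. In the range of~\eqref{eq:IC}, no task set that uses all files has a gain above $4eN^{1-1/d}$. So, for fixed $t$, almost all task sets of these sizes have a coding gain of the largest possible order.

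\begin{corollary}[Arbitrary Subfunctions]\label{cor:arbitrary}
Let the files have $B$ bits, and require~\eqref{eq:valid} for all subfunctions.
\begin{enumerate}
\item[(a)] If $n$ is large enough in terms of $d,B,N,\Delta$, then every task set of average degree $\Delta\ge 1$ has $\plin\le6(dB)^3n/N$.
\item[(b)] If $\X$ is $N$-spread and $B\ge4$, then $\plin\ge\min\{Bn/(360N),\,n/(5N^{1/d})\}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Every function of $dB$ bits has degree at most $dB$ over $\F_2$. Use Theorem~\ref{th:main} with $t=dB$ and $m=2$, and Theorem~\ref{th:converse}(b) with $t=\lfloor B/2\rfloor\ge B/3$.
\end{IEEEproof}

\section{Achievable Scheme: Matched-Lines Design}
\label{sec:scheme}

Let $\K$ be a finite field of size $q$ containing $\F$, and put
\begin{gather*}
D=\Big\lfloor\frac{q-2}{t}\Big\rfloor,\qquad r=\binom{D+m}{m},\\
Q=q^m,\qquad h=q^{m-1}.
\end{gather*}
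Since $D<q$, the polynomials of total degree at most $D$ form an $r$-dimensional space of functions on $\K^m$. We can therefore fix a set $Z\subseteq\K^m$ of $r$ \emph{positions} at which such a polynomial may take arbitrary prescribed values. We also fix $h$ pairwise nonparallel \emph{directions} in $\K^m$, namely the vectors with first coordinate $1$.

Decoding uses the fact that $\sum_{\tau\in\K}\tau^j=0$ for $0\le j\le q-2$. It implies that every univariate polynomial $p$ of degree at most $tD\le q-2$ satisfies
\begin{equation}\label{eq:line}
p(0)=-\sum_{\tau\in\K^*}p(\tau).
\end{equation}

We first give the main step in an abstract form, and then apply it in two cases.

\subsection{Matching the Lines}

A \emph{job system} consists of $n'$ items and a list of $M$ jobs. Item $y$ holds a vector $Y_y\in\K^B$. A job $J$ consists of at most $\kappa$ distinct items, together with an automorphism $\theta_{J,y}$ of $\K$ for each $y\in J$. Every item belongs to at most $h$ jobs. On a first reading one may think of items as files, of jobs as tasks, and of all automorphisms as the identity.

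\begin{lemma}\label{lem:match}
Let $0<\eta\le1$, and consider a job system with
\begin{equation}\label{eq:nprime}
n'\ge16\,\kappa\,\eta^{-2}Q^5N^{Q+2}.
\end{equation}
There are \emph{routes} $u_J:\K^*\to[N]$, one for each job, and a placement of fixed $\K$-linear combinations of the vectors $Y_y$, with the following properties.
\begin{enumerate}
\item[(i)] Each worker stores at most $(1+\eta)\dfrac Qr\cdot\dfrac{n'}N$ vectors.
\item[(ii)] For every job $J$ and $y\in J$, there is a polynomial $g_{J,y}$ of degree at most $D$, with coefficients in $\K^B$, such that $g_{J,y}(0)=\theta_{J,y}(Y_y)$ and worker $u_J(\tau)$ can compute $g_{J,y}(\tau)$ for each $\tau\in\K^*$.
\item[(iii)] Each worker equals $u_J(\tau)$ for at most $qM/N+3\sqrt{qM}$ pairs $(J,\tau)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Routes and layouts.} Give each item $y$ a position $z_y\in Z$, using each position at most $\nu=\lceil n'/r\rceil$ times. Give the jobs $J$ containing $y$ distinct directions $v_{J,y}$. Draw all values $u_J(\tau)$ independently and uniformly from $[N]$.

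A \emph{layout} is a map $\lambda:\K^m\to[N]$, so there are $\Lambda=N^Q$ layouts. Define the layout $\lambda_y$ of item $y$ by
\begin{equation}\label{eq:layout}
\lambda_y(z_y+\sigma v_{J,y})=u_J\big(\theta_{J,y}(\sigma)\big)
\end{equation}
for all $J\ni y$ and $\sigma\in\K^*$, and by fresh independent uniform values at all other points.

Distinct lines through $z_y$ meet only at $z_y$, so this is well defined. Moreover, distinct points receive distinct independent random variables. Hence $\lambda_y$ is uniform over all layouts, whatever the position $z_y$. If $y\ne y'$ share no job, then $\lambda_y$ and $\lambda_{y'}$ depend on disjoint sets of random variables and are independent.

\emph{Step 2: Encoding.} Let $A_{z,\lambda}$ be the number of items with position $z$ and layout $\lambda$. Divide the items with layout $\lambda$ into $s_\lambda=\max_zA_{z,\lambda}$ \emph{blocks}, each containing at most one item of each position. For each block, let $c:\K^m\to\K^B$ be the polynomial of degree at most $D$ that satisfies $c(z_y)=Y_y$ for the items of the block and vanishes at the unused positions. For every $P\in\K^m$, send $c(P)$ to worker $\lambda(P)$.

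\emph{Step 3: The shares.} Let $y\in J$, write $\theta=\theta_{J,y}$, and let $c$ be the polynomial of the block of $y$. Expand
\[
c(z_y+\sigma v_{J,y})=\sum_{j=0}^D c_j\sigma^j,
\]
and put $g_{J,y}(\tau)=\sum_{j}\theta(c_j)\tau^j$. Then $g_{J,y}(0)=\theta(Y_y)$. The block of $y$ has layout $\lambda_y$. By~\eqref{eq:layout}, worker $u_J(\tau)$ therefore stores $c(z_y+\theta^{-1}(\tau)v_{J,y})$, and the image of this vector under $\theta$ is $g_{J,y}(\tau)$. This proves (ii) for every outcome of the random choices.

\emph{Step 4: The loads.} We have $\E A_{z,\lambda}\le\nu/\Lambda$. An item shares a job with at most $h(\kappa-1)$ other items, and the covariance of the indicators of $\lambda_y=\lambda$ and $\lambda_{y'}=\lambda$ is at most $1/\Lambda$. Thus $\operatorname{Var}A_{z,\lambda}\le h\kappa\nu/\Lambda$. For
\[
R=\sum_{\lambda}\sum_{z\in Z}\big|A_{z,\lambda}-\E A_{z,\lambda}\big|
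\]
it follows that $\E R\le r\sqrt{h\kappa\nu\Lambda}$.

Let $\ell_b$ count the pairs $(J,\tau)$ with $u_J(\tau)=b$. This variable is binomial with mean and variance at most $qM/N$. Hence
\[
\E\max_b|\ell_b-\E\ell_b|\le\Big(\sum_b\operatorname{Var}\ell_b\Big)^{1/2}\le\sqrt{qM}.
\]
By Markov's inequality, with probability at least $1/3$ both (iii) and $R\le3r\sqrt{h\kappa\nu\Lambda}$ hold. Fix such an outcome.

Worker $b$ stores $\sum_\lambda s_\lambda|\lambda^{-1}(b)|$ vectors. We have $s_\lambda\le\nu/\Lambda+\sum_z|A_{z,\lambda}-\E A_{z,\lambda}|$, and the average of $|\lambda^{-1}(b)|$ over all layouts is $Q/N$. The number of stored vectors is therefore at most
\[
\frac{Q\nu}N+QR\le\frac{Qn'}{rN}\bigg(1+\frac r{n'}+3r^2N\sqrt{\frac{h\kappa\Lambda}{n'}}\bigg),
\]
where we used $\nu\le n'/r+1$ and $\nu\le n'$. Since $r,h\le Q$, the bracket is at most $1+4\sqrt{\kappa Q^5N^{Q+2}/n'}$, which is at most $1+\eta$ by~\eqref{eq:nprime}. This proves (i).
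\end{IEEEproof}

The replication factor $Q/r$ stays bounded as $q$ grows. Indeed, $r\ge(D+1)^m/m!$ and $D+1\ge(q-1)/t$, so
\begin{equation}\label{eq:rate}
\frac Qr\le\frac{m!\,t^m}{(1-1/q)^m}\le\frac43\,m!\,t^m\quad\text{if }q\ge4m.
\end{equation}
In contrast, the number $h$ of jobs that an item can serve grows without bound. This is the source of the gain.

\subsection{Case 1: Large Field}

Suppose that each file belongs to at most $|\F|^{m-1}$ tasks. Take $\K=\F$, let the items be the files and the jobs be the tasks, and use identity automorphisms. The polynomial $\zeta_\T\big((g_{\T,i}(\tau))_{i\in\T}\big)$ has degree at most $tD$ in $\tau$. By~\eqref{eq:line},
\[
\zeta_\T(W_\T)=-\sum_{\tau\in\K^*}\zeta_\T\big((g_{\T,i}(\tau))_{i\in\T}\big).
\]
Worker $u_\T(\tau)$ can evaluate the term indexed by $\tau$, so the placement is valid.

For example, take $\F=\F_{256}$ and $d=t=m=2$. Then $Q/r=65536/8256<7.94$. So for every $N$, every sufficiently large graph of maximum degree at most $256$ can be served with $\pi\le8n/N$.

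\subsection{Case 2: General Parameters}
\label{sec:case2}

When $\Delta$ is large compared with $|\F|$, we need a proper extension $\K$, of degree $w$ say. Storing one file per vector of $\K^B$ would lose a factor $w$, so we pack $w$ files into each vector. We also copy heavily used data, so that only the average degree matters.

\subsubsection{Packing}
Let $\Gamma$ be the Galois group of $\K$ over $\F$. Let $\beta_1,\dots,\beta_w$ be a basis of $\K$ over $\F$, with trace-dual basis $\beta_1^*,\dots,\beta_w^*$. Divide the files into $\lceil n/w\rceil$ \emph{families} of $w$ files, padding the last one with zero files. For a family $G=(i_1,\dots,i_w)$, put $Y_G=\sum_j\beta_jW_{i_j}$. If file $i$ is the $j$-th member of its family $G(i)$, then
\begin{equation}\label{eq:trace}
W_i=\sum_{\theta\in\Gamma}\gamma_{i,\theta}\,\theta(Y_{G(i)}),
\qquad\gamma_{i,\theta}=\theta(\beta_j^*).
\end{equation}

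\subsubsection{Jobs}
Fix a task $\T$. Extend $\zeta_\T$ to inputs over $\K$ through a polynomial representation of degree at most $t$. For $I\subseteq\T\times\Gamma$, let $x_I\in(\K^B)^\T$ have $i$-th component
\begin{equation}\label{eq:xI}
\sum_{\theta:\,(i,\theta)\in I}\gamma_{i,\theta}\,\theta(Y_{G(i)}).
\end{equation}
By~\eqref{eq:trace}, $x_{\T\times\Gamma}=W_\T$.

For fixed $W$, the map $I\mapsto\zeta_\T(x_I)$ is a multilinear polynomial of degree at most $t$ in the indicator vector of $I$. By M\"obius inversion, the coefficient of the monomial indexed by $I'$ is $\sum_{I\subseteq I'}(-1)^{|I'\setminus I|}\zeta_\T(x_I)$. Summing these coefficients over $|I'|\le t$ gives
\begin{equation}\label{eq:mobius}
\zeta_\T(W_\T)=\sum_{|I|\le t}a_I\,\zeta_\T(x_I),
\end{equation}
with integers $a_I$ that do not depend on $W$ or $\zeta_\T$. We create one job for each pair $(\T,I)$ with $\T\in\X$ and $|I|\le t$. Their number satisfies
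\begin{equation}\label{eq:M}
|\X|\le M\le(dw+1)^t|\X| .
\end{equation}

\subsubsection{Items}
Order the elements of each $I$. If $(i,\theta)$ is the $j$-th element, we say that the job $(\T,I)$ makes a \emph{request} to the pair $(G(i),j)$.

For each family $G$ and each $j\in[t]$, let $\rho$ be the number of requests to $(G,j)$. Create $1+\lfloor\rho/h\rfloor$ items that all hold $Y_G$, and distribute these requests among them, at most $h$ per item. A job consists of the items that received its requests, and the request $(i,\theta)$ carries the automorphism $\theta$.

The requests of one job have different indices $j$, so they go to distinct items. We have thus defined a job system with $\kappa=t$. There are at most $tM$ requests in total, so
\begin{equation}\label{eq:items}
n/w\le n'\le t\lceil n/w\rceil+tM/h .
\end{equation}

\subsubsection{Computing and Decoding}
Suppose that~\eqref{eq:nprime} holds, and apply Lemma~\ref{lem:match}. For a job $J=(\T,I)$, replace each $\theta(Y_{G(i)})$ in~\eqref{eq:xI} by the corresponding $g_{J,y}(\tau)$. This gives a polynomial $x_J(\tau)$ of degree at most $D$ with $x_J(0)=x_I$, whose value at $\tau\in\K^*$ is known to worker $u_J(\tau)$. By~\eqref{eq:line} and~\eqref{eq:mobius},
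\begin{equation}\label{eq:decode}
\zeta_\T(W_\T)=-\sum_{|I|\le t}a_I\sum_{\tau\in\K^*}\zeta_\T\big(x_{(\T,I)}(\tau)\big).
\end{equation}
Apply an $\F$-linear projection of $\K$ onto $\F$ to each coordinate of~\eqref{eq:decode}. The left side is unchanged, and collecting the terms on the right by worker gives~\eqref{eq:valid}.

The placement is therefore valid. It is $\F$-linear and does not depend on the subfunctions. Each stored vector costs $w$ files, and each pair $(J,\tau)$ costs one evaluation.

\section{Lower Bounds on the Communication Cost}
\label{sec:lb}

\begin{lemma}\label{lem:cutset}
If $n_0$ files belong to at least one task, then $\pi^\star\ge n_0/N$.
\end{lemma}

\begin{IEEEproof}
Apply~\eqref{eq:valid} to subfunctions that output a single input symbol. This shows that the at most $N\pi B$ stored symbols determine all $n_0B$ symbols of these files.
\end{IEEEproof}

For the rest of the section, fix a valid linear placement of cost $\pi$. For $S\subseteq[N]$, put
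\[
\V(S)=\bigcap_{b\in S}\ker E_b\subseteq\F^{nB}.
\]
The next lemma is a version of the covering condition for multiplicative secret sharing~\cite{BIW}.

\begin{lemma}\label{lem:cover}
Let $[N]=S_1\cup\dots\cup S_k$ with $k\le t$, and let $v_j\in\V(S_j)$ for $j\in[k]$. For every $\T\in\X$, the projections $(v_1)_\T,\dots,(v_k)_\T$ are linearly dependent.
\end{lemma}

\begin{IEEEproof}
Otherwise there are linear forms $\phi_1,\dots,\phi_k$ in $W_\T$ dual to these projections. Take a subfunction whose first coordinate is $\phi_1\cdots\phi_k$, and apply the operator
\[
f\mapsto\sum_{I\subseteq[k]}(-1)^{k-|I|}f\Big(\sum_{j\in I}v_j\Big)
\]
to the first coordinate of~\eqref{eq:valid}. The left side gives $1$. Each worker $b$ lies in some $S_j$, so its answer is invariant under adding $v_j$ and contributes $0$. This is a contradiction.
\end{IEEEproof}

\subsection{Uncoded Placement: Proof of Theorem~\ref{th:converse}(a)}

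Let the placement be uncoded. Choose one symbol from each file of a task $\T$. Some worker must store all $d$ of them. Otherwise Lemma~\ref{lem:cover} fails when $S_j$ is the set of workers missing the $j$-th symbol and $v_j$ is the corresponding unit vector.

Let $\alpha_{b,i}$ be the fraction of file $i$ stored by worker $b$. Choosing the $d$ symbols at random gives $\sum_b\prod_{i\in\T}\alpha_{b,i}\ge1$.

Let $U_b$ contain each $i\in[n]$ independently with probability $\alpha_{b,i}$. Summing the last inequality over the tasks gives $|\X|\le\sum_b\E|\X[U_b]|$. We also have $\E|U_b|^d\le(\pi+d)^d$. To see this, expand the power as a sum over sequences of $d$ indices. Each index either repeats one of fewer than $d$ earlier ones, or is new and contributes total weight at most $\sum_i\alpha_{b,i}\le\pi$. Now~\eqref{eq:spread} gives
\[
1\le2N\Big(\frac{\pi+d}{n}\Big)^d+\frac1{16}.
\]
The claim follows because $(15/32)^{1/d}\ge2/3$.\hfill$\blacksquare$

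\subsection{Linear Placement: Proof of Theorem~\ref{th:converse}(b)}

Say that $S\subseteq[N]$ \emph{resolves} $\T$ if the projection of $\V(S)$ to the files of $\T$ has dimension less than $t$. Supersets of resolving sets are resolving, and the empty set is not resolving. For every $\T\in\X$,
\begin{equation}\label{eq:nocover}
\text{no $t$ or fewer nonresolving sets cover }[N].
\end{equation}
Indeed, given such sets $S_j$, we could choose vectors $v_j\in\V(S_j)$ one after another with independent projections, contrary to Lemma~\ref{lem:cover}.

Let $U(S)$ be the set of files to which $\V(S)$ projects with dimension less than $t$. If $S$ resolves $\T$, then $\T\subseteq U(S)$. For each $i\in U(S)$, more than $B-t\ge B/2$ independent linear forms in $W_i$ vanish on $\V(S)$. The forms from different files are jointly independent, and $\V(S)$ has codimension at most $|S|\pi B$. Hence
\begin{equation}\label{eq:US}
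|U(S)|\le2\pi|S| .
\end{equation}

Suppose first that at least half of the tasks are each resolved by some single worker. By~\eqref{eq:spread} and~\eqref{eq:US},
\[
\frac12\le2N\Big(\frac{2\pi}n\Big)^d+\frac1{16},
\]
so $\pi\ge\frac12(7/32)^{1/d}\,n/N^{1/d}\ge n/(5N^{1/d})$.

Suppose instead that at least half of the tasks are resolved by no single worker, and fix such a task $\T$. Put $k=\lfloor t/2\rfloor$, and assign each worker independently and uniformly to one of the sets $S_1,\dots,S_k$. Let $p$ be the probability that $S_1$ resolves $\T$. We claim that $p>1/3$.

Let $\mu(S)$ be the largest number of pairwise disjoint resolving subsets of $S$. Take a maximal family of pairwise disjoint minimal resolving subsets of $S$. Each member has at least two elements, so it splits into two nonresolving sets. The rest of $S$ is nonresolving by maximality. Thus $S$ is covered by at most $2\mu(S)+1$ nonresolving sets.

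The van den Berg--Kesten inequality~\cite{BK} states that, under a product measure, the probability that increasing events occur on disjoint sets of coordinates is at most the product of their probabilities. It gives $\Pr(\mu(S_1)\ge j)\le p^j$. If $p\le1/3$, then $\E\mu(S_1)\le1/2$, and
\[
\E\sum_{j=1}^k\big(2\mu(S_j)+1\big)\le2k\le t .
\]
Some outcome would then contradict~\eqref{eq:nocover}. This proves the claim.

The claim gives $\E|\X[U(S_1)]|\ge|\X|/6$. By~\eqref{eq:spread}, \eqref{eq:US} and $\E|S_1|=N/k$,
\[
\frac16\le\frac{2\,\E|U(S_1)|}{n}+\frac1{16}\le\frac{4\pi N}{kn}+\frac1{16}.
\]
Since $k\ge t/3$, we obtain $\pi\ge5kn/(192N)\ge tn/(120N)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Implied constants in this section may depend on $|\F|,d,t,m$ and $\varepsilon$. Let $w$ be the least positive integer for which $q=|\F|^w$ satisfies
\begin{equation}\label{eq:q}
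q\ge4m\quad\text{and}\quad q^{m-1}\ge\Delta\,w\,(dw+1)^t .
\end{equation}
The factor $w(dw+1)^t$ grows more slowly than any positive power of $q$. Hence $w=O(\log2\Delta)$ and
\begin{equation}\label{eq:growth}
Q=O\big(\Delta^{\frac m{m-1}+\varepsilon}\big),\quad
q(dw+1)^t=O\big(\Delta^{\frac1{m-1}+\varepsilon}\big).
\end{equation}

Use the construction of Section~\ref{sec:case2} with $\eta=1/4$. By~\eqref{eq:size} and~\eqref{eq:growth}, a large enough $C$ ensures that $n\ge N^{7Q+t+10}$ and $n\ge9dN^2$. Since $N\ge2$ and $w\le Q\le N^Q$, the first bound gives
\[
n/w\ge256\,t\,Q^5N^{Q+2}.
\]
So~\eqref{eq:nprime} holds by~\eqref{eq:items}, and also $w\le n/4$.

By~\eqref{eq:M} and~\eqref{eq:q}, we have $M/h\le n/(dw)\le n/(2w)$. Then~\eqref{eq:items} gives
\[
wn'\le t\,(3n/2+w)\le7tn/4 .
\]
Lemma~\ref{lem:match}(i) and~\eqref{eq:rate} now yield
\[
\pi\le\frac54\cdot\frac43\,m!\,t^m\cdot\frac{7tn}{4N}<3\,m!\,t^{m+1}\frac nN .
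\]

For the computation cost, note that $M\ge|\X|\ge n/d\ge9N^2$, so $3\sqrt{qM}\le qM/N$. By Lemma~\ref{lem:match}(iii), each worker makes at most $2qM/N$ evaluations. With~\eqref{eq:M} this gives $\delta\le2q(dw+1)^t$, and~\eqref{eq:growth} gives the stated bound once $C$ is large enough. The lower bound on $\pi^\star$ is Lemma~\ref{lem:cutset}.\hfill$\blacksquare$

\section{Comparison with Uncoded Allocation}

On the random task sets of Corollary~\ref{cor:random}, the IC design is order optimal among uncoded placements. This remains true if files may be split and workers may do unlimited computation. For fixed $t$, the matched-lines design lowers the replication factor $N\pi/n$ on these task sets from order $N^{1-1/d}$ to a constant. The comparison concerns placements that support all subfunctions of degree at most $t$, which include arbitrary bilinear forms $W_i^{\top}H_{ij}W_j$. Special subfunctions that are sums over coordinates, such as inner products, can already be distributed by splitting long files.

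The gain has several costs. The IC placement is independent of $\X$, while ours depends on it. Each task takes $O(\Delta^{1/(m-1)+\varepsilon})$ evaluations instead of one. The traffic back to the master, which is not part of $\pi$ here or in~\cite{IC}, can grow by the same factor, although one vector of $\F^L$ per worker suffices when $\Psi$ is a sum. Finally, condition~\eqref{eq:size} requires a library exponentially large in $\Delta$. Theorem~\ref{th:main} therefore describes a fundamental limit for large sparse instances, and it makes no claim about dense task sets.

\section{Conclusion}

For polynomial subfunctions of bounded degree over a fixed finite field, every sufficiently large task set of bounded average degree that uses all files has optimal communication cost $\Theta(n/N)$. The constants depend neither on $N$ nor on the task set. Expansion, which forces uncoded placements up to order $n/N^{1/d}$, is thus no obstacle once files may be coded. On spread task sets, linear placements return to the order $n/N^{1/d}$ when $t\ge N^{1-1/d}$ and $B\ge2t$.

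Three questions remain open. The first is the optimal dependence of the replication factor of linear placements on $t$, which our bounds place between orders $t$ and $t^3$. The second is whether constant replication is possible for all task sets of average degree far above $\log n$. The third is whether Theorem~\ref{th:main} has an analogue in characteristic zero.

\begin{thebibliography}{99}

\bibitem{BLV} F. Bourse, M. Lelarge, and M. Vojnovi\'c, ``Balanced graph edge partition,'' in \emph{Proc. ACM KDD}, 2014.

\bibitem{IC} J. Maheri, K. K. K. Namboodiri, and P. Elia, ``Order optimal task allocation in distributed computing via interweaved cliques,'' arXiv:2604.18232, 2026.

\bibitem{ICext} J. Maheri, K. K. K. Namboodiri, and P. Elia, ``Universal and asymptotically optimal data and task allocation in distributed computing,'' arXiv:2601.05873, 2026.

\bibitem{UU} J. D. Ullman and J. Ullman, ``Some pairs problems,'' in \emph{Proc. BeyondMR}, 2016.

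\bibitem{LMYA} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{PRPA} S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, ``Coded computing for distributed graph analytics,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.

\bibitem{LCC} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{RRG} M. Rudow, K. V. Rashmi, and V. Guruswami, ``A locality-based lens for coded computation,'' in \emph{Proc. IEEE ISIT}, 2021.

\bibitem{TD} L. Tauz and L. Dolecek, ``Variable coded batch matrix multiplication,'' arXiv:2105.06162, 2021.

\bibitem{BH} M. Braverman and Z. He, ``Undirected multicast network coding gaps via locally decodable codes,'' arXiv:2510.18737, 2025.

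\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. ACM STOC}, 1988.

\bibitem{BF} D. Beaver and J. Feigenbaum, ``Hiding instances in multioracle queries,'' in \emph{Proc. STACS}, 1990.

\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. ACM STOC}, 2004.

\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, 2015.

\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\bibitem{BIW} O. Barkol, Y. Ishai, and E. Weinreb, ``On $d$-multiplicative secret sharing,'' \emph{J. Cryptology}, vol. 23, 2010.

\bibitem{BK} J. van den Berg and H. Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol. 22, 1985.

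\end{thebibliography}

\end{document}
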